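# The Exact Price of Robustness in Adaptive LQR, and the Exploration It Buys

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust System Level Synthesis for the Linear Quadratic Regulator (LQR) is known to lose $O(\varepsilon)$ in cost at model error $\varepsilon$, against $O(\varepsilon^2)$ for certainty equivalence. We ask how much the robust controller really loses, and whether the loss is of any use. The loss is $O(\varepsilon^{5/3})$ on every system. It is asymptotic to an explicit multiple of $\varepsilon^{5/3}$ when the optimal closed loop has a regular resonance peak. Under the decay constraints used in robust adaptive control, its order is exactly $\varepsilon^2\log(1/\varepsilon)$, outside two degenerate cases.

We then show that the loss supplies excitation. On nondegenerate single-input systems, robust adaptive control with no injected noise after a $\log^2T$ warm-up has regret $\Theta(\sqrt T\log T)$. Without the decay constraints, the regret at a regular peak is $\Theta(T^{6/11}\log^{5/11}T)$. No noise schedule improves either rate.

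## 1 Introduction

An adaptive controller must guard against errors in its model, and it must collect the data that remove them. The robust adaptive method of Dean, Mania, Matni, Recht and Tu [1] treats these tasks separately. A convex program trades nominal cost against a small-gain margin, and white noise is added to the input for identification. Their analysis charges $O(\varepsilon)$ per step for the first task and arrives at $\widetilde O(T^{2/3})$ regret.

The $O(\varepsilon)$ term is the slack in a performance certificate, and it need not describe the controller that the program returns. In this paper we study that controller. How far is it from optimal? And since it is dynamic, whereas the optimal controller is static, does its deviation already explore the system?

**Related Work.** Three lines of work bear on these questions.

*Robust synthesis from data:* The program and its $O(\varepsilon)$ guarantee come from [2]. The finite-dimensional version with decay constraints comes from [1]. To our knowledge, no better upper bound has been proved for either, nor any lower bound separating them from certainty equivalence. Fujinami et al. [4] prove a quadratic rate for a different robust design, which minimizes the worst suboptimality gap over a confidence ellipsoid. Umenberger et al. [8] combine robustness with exploration by optimizing the latter explicitly.

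*Regret of adaptive LQR:* Regret $\widetilde O(\sqrt T)$ is attained by optimism [5], by a semidefinite relaxation of optimism [6], and by certainty equivalence with injected noise [3, 7]. This order is optimal [7]. Mania, Tu and Recht [3] prove the $O(\varepsilon^2)$ bound for certainty equivalence and compare it with the $O(\varepsilon)$ bound of [2], leaving the true size of the gap undetermined.

*Mixed objectives and closed-loop identification:* Hassibi and Kailath [9] bound the $\mathcal H_2$ cost of lowering the $\mathcal H_\infty$ norm by $t$ by a multiple of $t^2$. Megretski [10] showed that optimal mixed designs are typically of infinite order. It is classical that a sufficiently complex regulator can make closed-loop data informative without external excitation [11]. We quantify how informative the robust controller is.

**Contributions.** We determine the order of the excess cost of both programs on every nondegenerate system. For the program without decay constraints, we also find the leading constant at a regular peak. It rests on an exact $t^{5/2}$ law for the $\mathcal H_2/\mathcal H_\infty$ trade-off, which sharpens the bound of [9] in this setting.

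We next prove that the distance from the robust controller to every static gain is of the same order as its distance to the optimal one. With one input this is persistent excitation, strong enough to replace injected noise. Finally, we prove matching upper and lower bounds on the regret. For a regular peak the results are as follows.

| Program | Previous cost bound | Exact excess cost | Exact regret, best noise schedule |
|---|---|---|---|
| No decay constraint [2] | $O(\varepsilon)$ | $\varepsilon^{5/3}$ | $T^{6/11}\log^{5/11}T$ |
| Decay constraint [1] | $O(\varepsilon)$ | $\varepsilon^2\log(1/\varepsilon)$ | $\sqrt T\log T$ |

Thus the decay constraint, introduced in [1] to control transients, improves the exponent of the regret.

## 2 Problem Statement and Preliminaries

The system is
$$x_{k+1}=A_\star x_k+B_\star u_k+w_k,\qquad x_1=0,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and i.i.d. noise $w_k\sim\mathcal N(0,\sigma_w^2I)$. The pair $(A_\star,B_\star)$ is stabilizable, and $Q,R\succ0$. Let $P$ be the Riccati solution and $K_\star$ the optimal gain, and put
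$$M=A_\star+B_\star K_\star,\qquad \Psi=R+B_\star^\top PB_\star,\qquad J_\star=\sigma_w^2\operatorname{tr}P .$$
The regret is $\mathsf{Regret}(T)=\sum_{k\le T}(x_k^\top Qx_k+u_k^\top Ru_k-J_\star)$.

The letters $c,C$ denote positive constants that may change from line to line. These constants, and the thresholds in "small $\varepsilon$" and "large $T$", depend only on the system, the costs, and the fixed design parameters $C_x,C_u,\rho,K_0$ introduced below.

### 2.1 Preliminaries: System Level Synthesis

Let $\mathcal H$ be the set of strictly causal transfer matrices $X=\sum_{k\ge1}X[k]z^{-k}$ with real taps and finite $\mathcal H_\infty$ norm $\|X\|_\infty$. We write $X(\theta)$ for the value at $z=e^{i\theta}$ and $\|X\|_2$ for the $\mathcal H_2$ norm, and set $\|X\|_\Psi=\|\Psi^{1/2}X\|_2$.

The closed-loop responses $\Phi=(\Phi_x;\Phi_u)\in\mathcal H$ achievable on $(A,B)$ are the solutions of $[zI-A,\,-B]\Phi=I$. The corresponding controller is the causal convolution $\mathbf K=\Phi_u\Phi_x^{-1}$ [12]. Its average cost is $\sigma_w^2\|W\Phi\|_2^2$, where $W=\operatorname{diag}(Q^{1/2},R^{1/2})$.

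Suppose $\|\hat A-A_\star\|\le\varepsilon$ and $\|\hat B-B_\star\|\le\varepsilon$. After its scalar variable $\gamma$ is eliminated, the program of [2] reads
$$\min_{\Phi\in\mathcal H}\ \frac{\|W\Phi\|_2}{1-\sqrt2\,\varepsilon\|\Phi\|_\infty}\quad\text{s.t.}\quad[zI-\hat A,\,-\hat B]\Phi=I. \tag{$\mathrm P_\infty$}$$
With $\mu=C_x\rho^{F+1}$, the program in Algorithm 1 of [1] reads
$$\begin{aligned}\min_{\Phi,V}\ &\frac{\|W\Phi\|_2}{1-\sqrt2\,\varepsilon\|\Phi\|_\infty/(1-\mu)}\\ \text{s.t. }\ &[zI-\hat A,\,-\hat B]\Phi=I+z^{-F}V,\quad \|V\|\le\mu,\quad \Phi[k]=0\ \ (k>F),\\ &\|\Phi_x[k]\|\le C_x\rho^k,\quad\|\Phi_u[k]\|\le C_u\rho^k .\end{aligned}\tag{$\mathrm P_\rho$}$$
In both programs the denominator must be positive. We allow any $F$ with $\mu\le\varepsilon$, including $F=\infty$ with $V=0$. As in [1], the decay envelope must leave room for the optimal response.

**Assumption 2.1** (for $\mathrm P_\rho$ only). The spectral radius of $M$ is less than $\rho<1$. For all $k\ge1$, we have $\|M^{k-1}\|\le\frac12C_x\rho^k$ and $\|K_\star M^{k-1}\|\le\frac12C_u\rho^k$, where $C_x,C_u>0$.

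A *robust response* is any feasible $\Phi$ whose objective is within a factor $1+\varepsilon^2$ of the infimum. We denote the response of its controller $\mathbf K$ on the true system by $\tilde\Phi$, and the true cost by $J(\mathbf K)$.

### 2.2 Preliminaries: Resonance Peaks

Define
$$\Phi_\star=\begin{bmatrix}I\\K_\star\end{bmatrix}(zI-M)^{-1},\qquad G_\star=\Phi_\star B_\star+\begin{bmatrix}0\\I\end{bmatrix},\qquad s(\theta)=\|\Phi_\star(\theta)\|,\qquad h=\max_\theta s(\theta).$$
The system is *degenerate* if $s$ is constant, or if no achievable response has $\mathcal H_\infty$ norm below $h$. Otherwise $s$ has finitely many maximizers, called *peaks*, and $h-s$ vanishes to a finite even order at each (Lemma A.2). Let $2m$ be the largest of these orders. The *memory* of the program is
$$\ell(\varepsilon)=\begin{cases}1&\text{for a degenerate system,}\\ \varepsilon^{-1/(2m+1)}&\text{otherwise, for }\mathrm P_\infty,\\ \log(1/\varepsilon)&\text{otherwise, for }\mathrm P_\rho.\end{cases}$$

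We call the peak *regular* if the following three conditions hold.

1. The maximizers of $s$ are $\pm\theta_0$. Their number modulo $2\pi$ is $q\in\{1,2\}$.
2. The top singular value of $\Phi_\star(\theta_0)$ is simple, and $\kappa:=-s''(\theta_0)>0$.
3. Its unit left singular vector $\mathsf u$ satisfies $b:=|\Psi^{-1/2}G_\star(\theta_0)^*\mathsf u|^2>0$.

Regularity is an open condition. It implies nondegeneracy with $m=1$ (Lemma B.4).

## 3 Algorithm and Guarantees

Write $y_k=(x_k;u_k)$.

> **Algorithm 1 (Robust adaptive control with a free noise level).**
> *Input:* a horizon $T$, a stabilizing gain $K_0$, and one of the two programs.
>
> 1. Set $T_0=\lceil\log^2T\rceil$ and $\beta=4n(n+p+3)\sigma_w^2\log T$.
> 2. In epoch $0$, play $u_k=K_0x_k+\eta_k$ with $\eta_k\sim\mathcal N(0,I)$ for $T_0$ steps.
> 3. For epochs $i=1,2,\dots$:
>    - Fit $(\hat A,\hat B)$ by least squares to all past data.
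>    - Set $N_i=\lambda_{\min}(\sum_{\text{past}}y_ky_k^\top)$ and $\varepsilon_i=\sqrt{\beta/N_i}$.
>    - Compute a robust response at radius $\varepsilon_i$, with controller $\mathbf K_i$. Use $K_0$ if there is none.
>    - Choose $\sigma_i\in[0,1]$ as a function of the past.
>    - For $T_i=2^iT_0$ steps, play $u=\mathbf K_ix+\eta$ with $\eta_k\sim\mathcal N(0,\sigma_i^2I)$, starting the controller from rest.

The synthesis step of [1] is unchanged, so for $\mathrm P_\rho$ it is solved by semidefinite programs of size $O(\log T)$. The main differences are that all data are kept, the radius is read from the data, and $\sigma_i$ is left free.

### 3.1 Suboptimality Bounds

**Theorem 3.1.** *For small $\varepsilon$, both programs are feasible, every robust response yields a stabilizing controller, and*
$$J(\mathbf K)-J_\star\le C\varepsilon^2\ell(\varepsilon).$$
*In particular, on every system the excess cost is $O(\varepsilon^{5/3})$ for $\mathrm P_\infty$ and $O(\varepsilon^2\log(1/\varepsilon))$ for $\mathrm P_\rho$. If the system is nondegenerate, then also*
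$$J(\mathbf K)-J_\star\ge c\,\varepsilon^2\ell(\varepsilon).$$

The lower bound holds for every pair of estimates within distance $\varepsilon$, including the exact model.

**Theorem 3.2.** *If the peak is regular, then for $\mathrm P_\infty$, uniformly over the estimates,*
$$J(\mathbf K)-J_\star=(1+o(1))\,\sigma_w^2\,a_\star^{-2/3}\Big(\frac{4\sqrt2}{5}\,\varepsilon\operatorname{tr}P\Big)^{5/3},\qquad a_\star=\frac{16\sqrt2\,q}{15\pi b\sqrt\kappa}.$$

The exponent has a simple origin. Lowering a parabolic peak by $t$ requires a correction of height $t$ on a band of width $\sqrt t$, which costs about $t^{5/2}$. The program rewards this with about $\varepsilon t$, so it chooses $t\asymp\varepsilon^{2/3}$. In the time domain, the correction consists of about $\varepsilon^{-1/3}$ taps of size $\varepsilon$. The decay envelope admits only about $\log(1/\varepsilon)$ such taps.

### 3.2 Excitation

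Under a static gain, the covariance of $(x,u)$ is singular. The robust controller stays away from all static gains.

**Theorem 3.3.** *Let the system be nondegenerate, let $\varepsilon$ be small, and put $H=\lceil\varepsilon^{-2}\rceil$. For every $K\in\mathbb R^{p\times n}$,*
$$\sum_{k\le H}\|\tilde\Phi_u[k]-K\tilde\Phi_x[k]\|_F^2\ge c\,\varepsilon^2\ell(\varepsilon).$$
*If $p=1$, then*
$$\lambda_{\min}\Big(\sum_{k\le H}\tilde\Phi[k]\tilde\Phi[k]^\top\Big)\ge c\,\varepsilon^2\ell(\varepsilon).$$

With one input, the robust controller therefore yields as much information, up to constants, as white noise of the same cost.

### 3.3 Regret Upper Bounds

For a price function $\varphi$, let $\varepsilon_\varphi$ be the small solution of $T\varphi(\varepsilon)=\beta/\varepsilon^2$, and let $\mathcal R_\varphi$ be this common value. Then
$$\begin{aligned}\varphi=\varepsilon^2\log(1/\varepsilon):&\qquad \mathcal R_\varphi\asymp\sqrt T\log T,\quad \varepsilon_\varphi\asymp T^{-1/4},\\ \varphi=\varepsilon^{2-1/(2m+1)}:&\qquad \mathcal R_\varphi\asymp T^{\frac{4m+2}{8m+3}}(\log T)^{\frac{4m+1}{8m+3}}.\end{aligned}$$
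For $m=1$ the second rate is $T^{6/11}\log^{5/11}T$.

**Theorem 3.4.** *Consider either of the following settings.*

*(a) The system is arbitrary, and $\sigma_i^2=\varphi(\varepsilon_i)$, clipped to $[0,1]$. Here $\varphi=\varepsilon^{5/3}$ for $\mathrm P_\infty$ and $\varphi=\varepsilon^2\log(1/\varepsilon)$ for $\mathrm P_\rho$.*

*(b) The system is nondegenerate, $p=1$, and $\sigma_i=0$ for all $i\ge1$. Here $\varphi=\varepsilon^2\ell(\varepsilon)$.*

*For large $T$, with probability at least $1-1/T$, every controller used is stabilizing, the last estimate has error at most $C\varepsilon_\varphi$, and*
$$\mathsf{Regret}(T)\le C\,\mathcal R_\varphi .$$

In setting (b) the algorithm tunes itself. A large radius produces a strongly dynamic controller, which excites the system and shrinks the radius. The process settles where the information $T\varphi(\varepsilon)$ that it generates equals the information $\beta/\varepsilon^2$ needed to certify $\varepsilon$.

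### 3.4 Regret Lower Bounds

**Theorem 3.5.** *Let the system be nondegenerate, with any $p$, and let $\varphi=\varepsilon^2\ell(\varepsilon)$. For large $T$ and every rule for choosing the $\sigma_i$, with probability at least $1-1/T$,*
$$\mathsf{Regret}(T)\ge c\,\mathcal R_\varphi .$$

With one input, zero noise is thus an order-optimal schedule. With $\mathrm P_\infty$, no schedule reaches $\widetilde O(\sqrt T)$. The $T^{2/3}$ lower bound in [1] is consistent with these results, since it is caused by the particular noise schedule used there.

## 4 Examples

**Scalar systems.** Let $n=p=1$ and $|A_\star|\ge1$. The gain $s$ has a single parabolic peak, at $z_0=\operatorname{sign}A_\star$. There $G_\star^*\mathsf u$ is a nonzero multiple of $B_\star+K_\star(z_0-A_\star)$. The second term is zero or has the sign of $B_\star$, so the peak is regular.

For $A_\star=B_\star=Q=R=\sigma_w=1$ we get $P\approx1.618$, $\kappa\approx1.902$ and $b\approx0.724$. Theorem 3.2 gives an excess cost of about $4.46\,\varepsilon^{5/3}$ as $\varepsilon\to0$.

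**The Laplacian benchmark.** The three-state example of [1] decouples into scalar loops with open-loop poles $1.01$ and $1.01\pm0.01\sqrt2$. In this range, both the closed-loop pole and the magnitude of the gain increase with the open-loop pole. The peak therefore belongs to the most unstable loop alone, and it is regular.

The experiments in [1] fix $\gamma$ instead of optimizing it. As noted in [3], the robustness constraint then becomes inactive for small $\varepsilon$. Our results concern the program as it is stated and analyzed in [1].

## 5 Conclusions and Future Work

On nondegenerate systems, the price of robust synthesis lies strictly between $\varepsilon^2$ and $\varepsilon$. It is set by the shape of the resonance peak and by the memory that the program allows. With one input, this price also pays for all the exploration that is needed.

Two limitations remain. Our bounds are asymptotic, and we have not tracked how the constants depend on dimension or stability margin. Also, for $p>1$, Theorem 3.3 guarantees excitation in only one input direction, and the regret without noise is open in that case.

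## A Background on System Level Synthesis

Hats denote the Riccati data of $(\hat A,\hat B)$. Define $\hat\Phi^0$ and $\hat G$ from these data in the same way as $\Phi_\star$ and $G_\star$.

The Riccati data are locally Lipschitz in $(A,B)$ [3, Section 4]. Fix $\rho_1<1$ above the spectral radius of $M$, with $\rho_1<\rho$ in the case of $\mathrm P_\rho$. Cauchy's estimate on $|z|=\rho_1$ gives, for small $\varepsilon$,
$$\|\hat\Phi^0[k]-\Phi_\star[k]\|+\|\hat G[k]-G_\star[k]\|\le C\varepsilon\rho_1^k,\qquad\|\hat G[k]\|\le C\rho_1^k. \tag{A.1}$$

We also use the standard completion of squares, which holds equally with hats:
$$x^\top Qx+u^\top Ru=x^\top Px-|P^{1/2}(A_\star x+B_\star u)|^2+|\Psi^{1/2}(u-K_\star x)|^2. \tag{A.2}$$

**Lemma A.1.** *Let $\Phi\in\mathcal H$ satisfy $[zI-\hat A,\,-\hat B]\Phi=I+z^{-F}V$, where either $V=0$ or $\Phi[k]=0$ for $k>F$. Put $Y=\Phi_u-\hat K\Phi_x$. Then*
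$$\Phi=\hat\Phi^0(I+z^{-F}V)+\hat GY,\qquad\|W\Phi\|_2^2=\operatorname{tr}\hat P+\|Y\|_{\hat\Psi}^2-\operatorname{tr}(V^\top\hat PV).$$
*Conversely, $\hat\Phi^0+\hat GY$ is achievable on $(\hat A,\hat B)$ for every $Y\in\mathcal H$. The same statements hold for the true system.*

*Proof.* The constraint is equivalent to $(zI-\hat M)\Phi_x=I+z^{-F}V+\hat BY$. This gives the first formula and the converse.

For the second formula, sum (A.2) over the columns and taps of $\Phi$. The sum telescopes, because $\Phi_x[1]=I$ and $\hat A\Phi_x[k]+\hat B\Phi_u[k]=\Phi_x[k+1]$. In the truncated case, the last such term is $-V$ instead. ∎

**Lemma A.2.** *If $s$ is not constant, it has finitely many peaks, and near each peak $\theta_j$ we have $h-s(\theta)\asymp|\theta-\theta_j|^{2m_j}$ for an integer $m_j\ge1$.*

*Proof.* By Rellich's theorem [13], the eigenvalues of the analytic Hermitian family $\Phi_\star(\theta)^*\Phi_\star(\theta)$ can be arranged locally as analytic functions. A branch equal to $h^2$ at a peak has a local maximum there. So it is either constant or departs from $h^2$ at a finite even order.

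A constant branch would force $\det(h^2I-\Phi_\star^*\Phi_\star)\equiv0$, and hence $s\equiv h$. Therefore the peaks are isolated, and $2m_j$ is the largest order among the branches that reach $h^2$ at $\theta_j$. ∎

For $Y\in\mathcal H$, define the *peak reduction*
$$d(Y)=h-\|\Phi_\star+G_\star Y\|_\infty .$$
It is Lipschitz in the $\mathcal H_\infty$ norm, and $d(0)=0$.

For $0<r<1$, let $X_r$ have taps $r^kX[k]$. This operation respects products. By the maximum principle, it does not increase the $\mathcal H_\infty$ norm. It changes $\Phi_\star$ and $G_\star$ by $O(1-r)$, so
$$d(Y_r)\ge d(Y)-C(1-r)(1+\|Y\|_\infty). \tag{A.3}$$

## B Synthesis Results

We first replace both programs by one penalized problem on the true system. Put
$$\lambda=2\sqrt2\,\varepsilon\operatorname{tr}P,\qquad\mathcal E(Y)=\|Y\|_\Psi^2-\lambda\,d(Y).$$
Call $Y'\in\mathcal H$ a *competitor* if $\|Y'\|_\infty\le1$ and $\|Y'\|_2^2\le\varepsilon$. For $\mathrm P_\rho$ we also require $\|Y'[k]\|\le c_0\rho^k$ for all $k$, with a small constant $c_0$ fixed in the next proof.

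**Lemma B.1.** *For small $\varepsilon$, both programs are feasible. Let $\Phi$ be a robust response and $Y=\Phi_u-\hat K\Phi_x$. Then:*

*(i) $\|\Phi\|_\infty+\|Y\|_\infty\le C$.*

*(ii) $\mathcal E(Y)\le\mathcal E(Y')+C\varepsilon^2$ for every competitor $Y'$.*

*(iii) $\mathbf K$ is stabilizing. With $\tilde Y=\tilde\Phi_u-K_\star\tilde\Phi_x$,*
$$\|\tilde\Phi-\Phi\|_\infty+\|\tilde Y-Y\|_\infty\le C\varepsilon,\qquad J(\mathbf K)-J_\star=\sigma_w^2\|\tilde Y\|_\Psi^2 .$$

*Proof.* Let $\Omega$ denote the objective. Given a competitor $Y'$, put $\Phi'=\hat\Phi^0+\hat GY'$.

For $\mathrm P_\rho$, (A.1) gives $\|(\hat GY')[k]\|\le Cc_0\rho^k$. By Assumption 2.1, $\Phi'$ obeys the envelope if $c_0$ and $\varepsilon$ are small. Truncate $\Phi'$ at $F$ and take $V=-\Phi'_x[F+1]$, so that $\|V\|\le\mu$. Truncation does not increase $\|W\Phi'\|_2$, and it changes $\|\Phi'\|_\infty$ by $O(\mu)=O(\varepsilon)$.

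In either program we now have a feasible point with
$$\|W\Phi'\|_2^2\le\operatorname{tr}\hat P+\|Y'\|_{\hat\Psi}^2,\qquad\|\Phi'\|_\infty\le h-d(Y')+C\varepsilon .$$
Expanding the denominator of $\Omega$ yields
$$\Omega(\Phi')^2\le\operatorname{tr}\hat P+\lambda h+\mathcal E(Y')+C\varepsilon^2. \tag{B.1}$$

Taking $Y'=0$ shows that $\Omega(\Phi)^2\le(1+C\varepsilon)\operatorname{tr}\hat P$. By Lemma A.1, the numerator of $\Omega(\Phi)^2$ is $\operatorname{tr}\hat P+\|Y\|_{\hat\Psi}^2-O(\varepsilon^2)$. Hence $\|Y\|_2^2\le C\varepsilon$, and the denominator of $\Omega(\Phi)$ is at least $1-C\varepsilon$. The latter gives (i).

Lemma A.1 and (A.1) now give $\|\Phi\|_\infty=h-d(Y)+O(\varepsilon)$. The same expansion yields
$$\Omega(\Phi)^2=\operatorname{tr}\hat P+\lambda h+\mathcal E(Y)+O(\varepsilon^2).$$
Comparing this with (B.1) proves (ii).

For (iii) we use the robustness argument of [2]. We have $[zI-A_\star,\,-B_\star]\Phi=I+\Delta$, where
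$$\Delta=z^{-F}V+[\hat A-A_\star,\ \hat B-B_\star]\Phi,\qquad\|\Delta\|_\infty\le C\varepsilon .$$
So $\tilde\Phi=\Phi(I+\Delta)^{-1}\in\mathcal H$ is the true response of $\mathbf K$, and the norm bounds follow. The cost formula is Lemma A.1 for the true system. ∎

The next lemma limits the peak reduction that a given cost can buy. Call $Z\in\mathcal H$ *admissible* if the program is $\mathrm P_\infty$, or if $\|Z[k]\|\le(C_u+(\|K_\star\|+1)C_x)\rho^k$ for all $k$. The matrix $Y$ of Lemma B.1 is admissible.

**Lemma B.2.** *For each $\alpha>0$ there is $C_\alpha$ such that, for small $\varepsilon$ and all admissible $Z$,*
$$d(Z)\le\alpha\,\varepsilon\ell+C_\alpha\sqrt\ell\,\|Z\|_2 .$$

*Proof.* For almost every $\theta$,
$$d(Z)\le h-s(\theta)+C\|Z(\theta)\|. \tag{B.2}$$
If $s$ is constant, average (B.2) over the circle. In the other degenerate case, $d(Z)\le0$. Now suppose the system is nondegenerate.

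For $\mathrm P_\infty$, average (B.2) over an arc of length $a/\ell$ centered at a peak of order $2m$. By Cauchy–Schwarz,
$$d(Z)\le Ca^{2m}\ell^{-2m}+C\sqrt{\ell/a}\,\|Z\|_2 .$$
Since $\ell^{-2m}=\varepsilon\ell$, it suffices to take $a$ small.

For $\mathrm P_\rho$, split the taps at $L=\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil$. Then
$$d(Z)\le C\|Z\|_\infty\le C\sqrt L\,\|Z\|_2+C\varepsilon .$$
Here $L\asymp\ell$, and $C\varepsilon\le\alpha\varepsilon\ell$ for small $\varepsilon$. ∎

**Lemma B.3.** *If the system is nondegenerate and $\varepsilon$ is small, some competitor satisfies $\mathcal E(Y')\le-c\,\varepsilon^2\ell$.*

*Proof.* Some $Y^\circ\in\mathcal H$ has $\delta:=d(Y^\circ)>0$. By (A.3) and truncation, we may take $Y^\circ$ to have finitely many taps.

Let $\theta_j$ range over the peaks, which form a symmetric set. For an integer $L$ and $\tau\in(0,1)$, put
$$f(z)=\tau\varepsilon\sum_j\sum_{k=0}^{L-1}e^{ik\theta_j}z^{-k},\qquad Y'=fY^\circ,\qquad t=\tau\varepsilon L .$$
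Then $f$ has real taps, $|f|\le Ct$, and $\|Y'\|_\Psi^2\le C\tau^2\varepsilon^2L$. We use $L=\lfloor\ell\rfloor$ for $\mathrm P_\infty$ and $L=\lfloor\log(1/\varepsilon)/(2\log(1/\rho))\rfloor$ for $\mathrm P_\rho$. In both cases $L\asymp\ell\to\infty$ and $t\to0$.

Suppose $|\theta-\theta_j|\le a/L$. The $j$-th inner sum is within $aL$ of $L$, and the other inner sums are bounded. So $|f(\theta)-t|\le t(a+C/L)$. By convexity of the norm,
$$\|(\Phi_\star+G_\star Y')(\theta)\|\le(1-t)h+t(h-\delta)+Ct(a+1/L)\le h-\delta t/2,$$
once $a$ is a small constant and $L$ is large.

At all other frequencies, Lemma A.2 bounds the gain by $h-c(a/L)^{2m}+Ct$. This is at most $h-\delta t/2$ if $\tau\varepsilon L^{2m+1}$ is below a constant. That holds for small $\tau$, because $\varepsilon L^{2m+1}\le1$.

Thus $d(Y')\ge\delta t/2$, and $\mathcal E(Y')\le(C\tau^2-c\tau)\varepsilon^2L$. Fix $\tau$ small.

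The two norm conditions on a competitor clearly hold. For $\mathrm P_\rho$, the nonzero taps of $Y'$ are $O(\varepsilon)$ and have index at most $L+C$, where $\rho^L\ge\sqrt\varepsilon$. So the envelope condition holds too. ∎

**Proof of Theorem 3.1.** Lemma B.1(ii) with $Y'=0$, followed by Lemma B.2, gives
$$\|Y\|_\Psi^2\le\lambda d(Y)+C\varepsilon^2\le C\varepsilon^2\ell+C\varepsilon\sqrt\ell\,\|Y\|_\Psi .$$
Hence $\|Y\|_\Psi\le C\varepsilon\sqrt\ell$.

In the nondegenerate case, Lemmas B.1(ii) and B.3 give $\lambda d(Y)\ge c\varepsilon^2\ell-C\varepsilon^2$. Since $\ell\to\infty$,
$$d(Y)\ge c_1\varepsilon\ell \tag{B.3}$$
for some $c_1>0$. Lemma B.2 with $\alpha=c_1/2$ then gives $\|Y\|_\Psi\ge c\varepsilon\sqrt\ell$.

Both claims follow from Lemma B.1(iii), because $\|\tilde Y\|_\Psi=\|Y\|_\Psi+O(\varepsilon)$. ∎

### The sharp constant

**Lemma B.4.** *If the peak is regular, then as $t\downarrow0$,*
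$$\inf\{\|Y\|_\Psi^2:\ Y\in\mathcal H,\ d(Y)\ge t\}=(a_\star+o(1))\,t^{5/2}.$$
*This value is attained asymptotically with $\|Y\|_\infty=O(t)$.*

*Proof.* Near each peak $\theta_j$, choose smooth unit singular vectors with $\Phi_\star(\theta)\mathsf v(\theta)=s(\theta)\mathsf u(\theta)$. Let $\mathsf u_j,\mathsf v_j$ be their values at $\theta_j$, chosen conjugate at conjugate peaks and real if $q=1$. Put $g_j=\Psi^{-1/2}G_\star(\theta_j)^*\mathsf u_j$, so that $|g_j|^2=b$. Define
$$\chi(x)=(t-\kappa x^2/2)_+,\qquad\mathcal I=\frac1{2\pi}\int\chi^2=\frac{8\sqrt2\,t^{5/2}}{15\pi\sqrt\kappa},\qquad X(\theta)=\sum_j\chi(\theta-\theta_j)\,g_j\mathsf v_j^* .$$
Note that $a_\star t^{5/2}=2q\mathcal I/b$.

Let $X_+$ be the strictly causal part of $X$. It has real taps. The Fourier coefficients of $\chi$ are $O(\min\{t^{3/2},\sqrt t/k^2\})$, so $\|X_+\|_\infty=O(t)$.

We use two facts about the strictly causal part of a real function. Its real part is half the function minus half the mean. At a fixed distance from the support, it is bounded by a constant times the $L^1$ norm, because the kernel of the projection is bounded there. Since $\|\chi\|_{L^1}=O(t^{3/2})$, on a fixed neighborhood of $\theta_j$ we get
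$$\operatorname{Re}\big(g_j^*X_+(\theta)\mathsf v_j\big)=\tfrac b2\chi(\theta-\theta_j)+O(t^{3/2}). \tag{B.4}$$
Integrating against $\chi(\theta-\theta_j)$ and summing over $j$,
$$\|X_+\|_2^2=\operatorname{Re}\langle X_+,X\rangle=(1+o(1))\,qb\mathcal I/2 .$$

*Lower bound.* Let $d(Y)\ge t$. Then $s(\theta)+\operatorname{Re}(\mathsf u^*G_\star Y\mathsf v)(\theta)\le h-t$ almost everywhere near the peaks. On the support of $\chi(\theta-\theta_j)$, which has width $O(\sqrt t)$, this gives
$$-\operatorname{Re}\big(g_j^*\Psi^{1/2}Y(\theta)\mathsf v_j\big)\ge\chi(\theta-\theta_j)-Ct^{3/2}-C\sqrt t\,\|Y(\theta)\| .$$
Multiply by $\chi(\theta-\theta_j)$, integrate, and sum over $j$. Strict causality gives $\langle\Psi^{1/2}Y,X\rangle=\langle\Psi^{1/2}Y,X_+\rangle$. By Cauchy–Schwarz,
$$\|Y\|_\Psi\big(\|X_+\|_2+C\sqrt{t\mathcal I}\big)\ge(1-o(1))\,q\mathcal I .$$
Thus $\|Y\|_\Psi^2\ge(1-o(1))\,2q\mathcal I/b$.

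*Upper bound.* Take $Y=-(2/b)\Psi^{-1/2}X_+$. Then $\|Y\|_\Psi^2=(1+o(1))\,2q\mathcal I/b$.

Fix a constant $\Lambda$ and let $x=\theta-\theta_j$ satisfy $|x|\le\Lambda\sqrt t$. First-order perturbation of a simple singular value, together with (B.4), gives
$$\|(\Phi_\star+G_\star Y)(\theta)\|=h-\kappa x^2/2-\chi(x)+O(t^{3/2})\le h-t+O(t^{3/2}).$$
Elsewhere $h-s(\theta)\ge c\Lambda^2t$, which exceeds $t+\|G_\star Y\|_\infty$ when $\Lambda$ is large. So $d(Y)\ge(1-o(1))t$. Replacing $t$ by $(1+o(1))t$ finishes the proof. ∎

**Proof of Theorem 3.2.** The strictly convex function $e(t)=a_\star t^{5/2}-\lambda t$ is minimized at $t_\star=(2\lambda/(5a_\star))^{2/3}$.

The construction in Lemma B.4 at depth $t_\star$ is a competitor. Hence Lemma B.1(ii) gives
$$\mathcal E(Y)\le e(t_\star)+o(\varepsilon^{5/3}).$$
By (B.3), Lemma B.2 and the bound $\|Y\|_\Psi\le C\varepsilon\sqrt\ell$, we have $d(Y)\asymp\varepsilon^{2/3}$. The lower bound in Lemma B.4 therefore gives
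$$\mathcal E(Y)\ge e(d(Y))-o(\varepsilon^{5/3}).$$
After rescaling $t$ by $\varepsilon^{2/3}$, these two inequalities force $d(Y)=(1+o(1))t_\star$ and $\mathcal E(Y)=e(t_\star)+o(\varepsilon^{5/3})$. Consequently
$$\|Y\|_\Psi^2=\mathcal E(Y)+\lambda d(Y)=(1+o(1))\,a_\star^{-2/3}(2\lambda/5)^{5/3}.$$
Lemma B.1(iii) completes the proof. ∎

## C Excitation and Estimation

**Proof of Theorem 3.3.** Put $\tilde Z=\tilde\Phi_u-K\tilde\Phi_x=\tilde Y-(K-K_\star)\tilde\Phi_x$. Its first tap is $\tilde Y[1]-(K-K_\star)$, and $\|\tilde Y[1]\|\le C\varepsilon\sqrt\ell$. If $\|K-K_\star\|\ge2C\varepsilon\sqrt\ell$, this tap alone proves the claim. So assume $\|K-K_\star\|\le2C\varepsilon\sqrt\ell$.

Put $Z=Y-(K-K_\star)\Phi_x$ and $r=1-\varepsilon$. Then $Z_r$ is admissible, and $\|\tilde Z-Z\|_\infty\le C\varepsilon$. By (A.3) and (B.3), for small $\varepsilon$,
$$d(Z_r)\ge d(Y)-C\varepsilon-C\varepsilon\sqrt\ell\ge c_1\varepsilon\ell/2 .$$
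Lemma B.2 gives $\|Z_r\|_2\ge c\varepsilon\sqrt\ell$. The same bound holds for $\tilde Z_r$ with a smaller $c$. Finally,
$$\|\tilde Z_r\|_2^2\le\sum_{k\le H}\|\tilde Z[k]\|_F^2+Cr^{2H},\qquad r^{2H}\le e^{-2/\varepsilon}.$$
This proves the first claim.

Now let $p=1$, and let $\xi=(\xi_x;\xi_u)$ be a unit vector. If $|\xi_u|$ is below a small constant, then $\xi^\top\tilde\Phi[1]=\xi_x^\top+\xi_u\tilde\Phi_u[1]$ has norm at least $1/2$. Otherwise $\xi^\top\tilde\Phi=\xi_u(\tilde\Phi_u-K\tilde\Phi_x)$ with $K=-\xi_x^\top/\xi_u$, and the first claim applies. ∎

### C.1 Estimation after one epoch

From now on, $\varphi$ is the function in Theorem 3.4 or Theorem 3.5. In every case, $\varphi$ is increasing near $0$, $\varphi(\varepsilon)/\varepsilon^2\to\infty$ as $\varepsilon\to0$, and $\|\tilde Y\|_2^2\le C\varphi(\varepsilon)$.

Put $\psi_0=1$ and $\psi_i=\varphi(\varepsilon_i)+\sigma_i^2$ for $i\ge1$. Let $\nu_k=u_k-K_\star x_k$. Index time within epoch $i$ by $k=1,\dots,T_i$, and set
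$$\Gamma_i=\sum_ky_ky_k^\top,\qquad D_i=\sum_k\nu_k^\top\Psi\nu_k .$$
Call the past at the start of epoch $i\ge1$ *good* if the estimation error is at most $\varepsilon_i$ and
$$|x_1|^2\le C_2\log T,\qquad c_3\beta/T_i\le\varepsilon_i^2\le C_3/\log T .$$
The constant $C_2$ is fixed in the next proof. The constants $c_3,C_3$ affect only how large $T$ must be.

**Lemma C.1.** *For large $T$, conditionally on a good past, the following hold with probability at least $1-T^{-3}$.*

*(i) $\sum_k|y_k|^2\le CT_i$, $\ \max_k|x_k|^2\le C\log T$, and $|x_{T_i+1}|^2\le C_2\log T$.*

*(ii) $D_i\le CT_i\psi_i$. In the setting of Theorem 3.5, also $D_i\ge cT_i\psi_i$.*

*(iii) In the setting of Theorem 3.4, $\lambda_{\min}(\Gamma_i)\ge cT_i\psi_i$.*

*For $i=0$, all these bounds hold with the same probability in both settings.*

*Proof.* The controller starts from rest, so
$$y_k=\tilde\Phi[k]x_1+\sum_{j=1}^{k-1}\tilde\Phi[j](w_{k-j}+B_\star\eta_{k-j})+\begin{bmatrix}0\\\eta_k\end{bmatrix}. \tag{C.1}$$
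The same formula holds for $\nu_k$, with $\tilde Y$ in place of $\tilde\Phi$ and last term $\eta_k$.

Since $\|\tilde\Phi\|_\infty\le C$, the stacked trajectory is an affine function of a standard Gaussian vector, with Lipschitz constant at most $C$. For any such vector $\zeta$ with Lipschitz constant $L$, Gaussian concentration gives
$$\mathbb P\Big(\big|\,|\zeta|-(\mathbb E|\zeta|^2)^{1/2}\big|>L(1+a)\Big)\le2e^{-a^2/2}. \tag{C.2}$$
We use this with $a=C\sqrt{\log T}$.

A good past gives $T_i\psi_i\ge c_3\beta\,\varphi(\varepsilon_i)/\varepsilon_i^2$. Hence $T_i\psi_i/\log T\to\infty$ uniformly. It also gives $H=\lceil\varepsilon_i^{-2}\rceil\le T_i/2$.

(i) We have $\mathbb E\sum_k|y_k|^2\le C(|x_1|^2+T_i)\le CT_i$, and (C.2) gives the first bound. Each $x_k$ is $\tilde\Phi_x[k]x_1$ plus a centered Gaussian vector with bounded covariance, which gives the second.

Since $\tilde\Phi_x=(zI-M)^{-1}(I+B_\star\tilde Y)$,
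$$\|\tilde\Phi_x[T_i+1]\|\le\|M^{T_i}\|+C\|\tilde Y\|_2\le1/2 .$$
Therefore $|x_{T_i+1}|\le|x_1|/2+C\sqrt{\log T}$. This gives the third bound for a large enough $C_2$.

(ii) By (C.1),
$$\mathbb ED_i\le C\|\tilde Y\|_2^2(|x_1|^2+T_i)+CT_i\sigma_i^2\le CT_i\psi_i .$$
For the lower bound, keep only the independent contributions of $w$ and of the current $\eta_k$:
$$\mathbb ED_i\ge c(T_i-H)\sum_{j\le H}\|\tilde Y[j]\|_F^2+cT_i\sigma_i^2 .$$
In the setting of Theorem 3.5 this is at least $cT_i\psi_i$, by Theorem 3.3 with $K=K_\star$. Now apply (C.2).

(iii) Let $\bar\Gamma=\mathbb E\Gamma_i$. In setting (a), for $k\ge2$ the terms $\tilde\Phi[1]w_{k-1}+(0;\eta_k)$ have covariance at least $c\sigma_i^2I$, and they are independent of the rest of (C.1). In setting (b),
$$\bar\Gamma\succeq\sigma_w^2(T_i-H)\sum_{j\le H}\tilde\Phi[j]\tilde\Phi[j]^\top,$$
and Theorem 3.3 applies. In both settings, $\bar\Gamma\succeq cT_i\psi_iI$.

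For a unit vector $\xi$, the vector $(\xi^\top\bar\Gamma^{-1/2}y_k)_k$ has second moment $1$. Its Lipschitz constant is at most $C(T_i\psi_i)^{-1/2}=o((\log T)^{-1/2})$. Applying (C.2) on a $\frac14$-net of the sphere gives $\|\bar\Gamma^{-1/2}\Gamma_i\bar\Gamma^{-1/2}-I\|\le1/2$.

For $i=0$, the same arguments apply to the fixed response of $K_0$, with $x_1=0$ and $\sigma_0=1$. The lower bounds come from the injected noise. ∎

### C.2 Stitching the epochs together

Let $i_T$ be the epoch containing time $T$. For the analysis, run this epoch to its end. The total length is then at most $3T$, and $T_{i_T-1}\ge T/4$.

We use the self-normalized bound of [14, Theorem 1] for each coordinate $j$ of the noise. With probability at least $1-T^{-3}$, at all times,
$$\Big|(I+\Gamma)^{-1/2}\sum_ky_kw_{k,j}\Big|^2\le2\sigma_w^2\log\big(T^3\det(I+\Gamma)^{1/2}\big),$$
where $\Gamma$ is the cumulative Gram matrix. Suppose $I\preceq\Gamma\preceq(T^2-1)I$, so that $\Gamma^{-1}\preceq2(I+\Gamma)^{-1}$. Summing over $j$ bounds the squared Frobenius error of least squares by $\beta/\lambda_{\min}(\Gamma)$.

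Now argue by induction on $i$. Epoch $0$ gives $N_i\ge N_1\ge cT_0$, and hence $\varepsilon_i^2\le C_3/\log T$. Lemma C.1(i) for the earlier epochs gives $\operatorname{tr}\Gamma\le CT_i$, and hence $\varepsilon_i^2\ge c_3\beta/T_i$. It also bounds the initial state of epoch $i$. The self-normalized bound shows that the estimation error is at most $\varepsilon_i$. So the past is good.

A union bound shows that, with probability at least $1-T^{-2}$, every past is good and Lemma C.1 holds in every epoch up to $i_T$. We work on this event. All controllers used are then stabilizing, by Theorem 3.1.

## D Regret Decomposition and Analysis

Let $D=\sum_{k\le T}\nu_k^\top\Psi\nu_k$. Summing (A.2) along the trajectory gives
$$\mathsf{Regret}(T)=D-x_{T+1}^\top Px_{T+1}+\sum_{k\le T}2w_k^\top P(A_\star x_k+B_\star u_k)+\sum_{k\le T}(w_k^\top Pw_k-J_\star).$$
The terminal term is $O(\log T)$ by Lemma C.1(i).

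The first sum is a martingale with conditionally Gaussian increments, whose variances total at most $C\sum_k|y_k|^2\le CT$. Its exponential supermartingales with parameters $\pm\sqrt{(\log T)/T}$ bound it by $C\sqrt{T\log T}$. The second sum obeys the same bound, by chi-square concentration. These bounds fail with probability at most $T^{-2}$.

Since $\mathcal R_\varphi\ge c\sqrt T\log T$ in every case,
$$\mathsf{Regret}(T)=D+o(\mathcal R_\varphi). \tag{D.1}$$

**Proof of Theorem 3.4.** Put $S_i=\sum_{j\le i}T_j\psi_j$. Lemma C.1 and superadditivity of $\lambda_{\min}$ give
$$D\le CS_{i_T},\qquad N_{i+1}\ge cS_i .$$
The radii $\varepsilon_i$ are nonincreasing, and so are the $\psi_i$. Also $\psi_i\le2\varphi(\varepsilon_i)$ for $i\ge1$.

Let $j\le i_T$ be the last epoch with $\varepsilon_j>\varepsilon_\varphi$. Then
$$S_{j-1}\le CN_j=C\beta/\varepsilon_j^2\le C\mathcal R_\varphi,\qquad T_j\psi_j\le2T_{j-1}\psi_{j-1}\le2S_{j-1}.$$
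So $S_j\le C\mathcal R_\varphi$. If there is no such epoch, take $j=0$ and use $S_0=T_0\le\mathcal R_\varphi$.

The epochs after $j$ contribute at most $3T\cdot2\varphi(\varepsilon_\varphi)=6\mathcal R_\varphi$. Thus $D\le C\mathcal R_\varphi$, and (D.1) gives the regret bound.

For the estimation claim, if $\varepsilon_{i_T-1}\le\varepsilon_\varphi$ there is nothing to prove. Otherwise $N_{i_T}\ge cT_{i_T-1}\varphi(\varepsilon_\varphi)\ge c\mathcal R_\varphi$, so $\varepsilon_{i_T}\le C\varepsilon_\varphi$. ∎

## E Lower bound

**Proof of Theorem 3.5.** Let $i=i_T-1$. This epoch ends before time $T$, and $T_i\ge T/4$.

If $\varepsilon_i\ge\varepsilon_\varphi$, then Lemma C.1(ii) gives
$$D\ge D_i\ge cT\varphi(\varepsilon_\varphi)=c\mathcal R_\varphi .$$

If $\varepsilon_i<\varepsilon_\varphi$, then $N_i>\mathcal R_\varphi$. As in [1, Appendix E], test the Gram matrix against $\xi=(-K_\star^\top e;\,e)$ for a unit vector $e\in\mathbb R^p$. Since $|\xi|\ge1$ and $\xi^\top y_k=e^\top\nu_k$,
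$$\mathcal R_\varphi<N_i\le\sum_{k\le T}|\nu_k|^2\le CD .$$

In both cases $D\ge c\mathcal R_\varphi$, and (D.1) completes the proof. ∎
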